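# The law of the piecewise linear approximation of separable quadratic programs on a randomly shifted grid

Claude

*Autonomous unpublished manuscript*

*ABSTRACT*

We ask what the piecewise linear approximation of a separable program returns when the position of the grid is uniformly random. Suppose first that only separable terms of the objective are interpolated. For a convex problem on a compact set with strictly convex separable terms, the computed minimizer has, at every mesh size, exactly the law of the minimizer of a randomly translated problem without breakpoints. If these terms are quadratic, then given the translation, the variables that land on the grid form a determinantal process whose kernel is the sensitivity matrix of the problem. For nonconvex problems on a compact set, with each term convex or concave, an inequality between the two expected optimal values remains true.

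We then treat a concave objective under interpolated separable quadratic constraints. Under standard nondegeneracy assumptions, we find the limit of the whole set of local minimizers as the mesh tends to zero: their positions, their bases and their expected number. Refining the grid need not remove spurious local minimizers. A problem with a single Karush–Kuhn–Tucker point can acquire $2^{n-1}$ local minimizers.

**Introduction**

Al-Khayyal, Horst and Pardalos [1] study the problem

$$\text{global min } f(x)\quad \text{s.t. } g_i(x)=\sum_{k=1}^n\Big(\tfrac12p_{ik}x_k^2+q_{ik}x_k+r_{ik}\Big)\le0,\ \ i=1,\dots,m,\quad x\in M_0, \tag{1}$$

where $f$ is concave and $M_0$ is an $n$-dimensional rectangle. One of their methods fixes a grid on each axis, replaces each $g_i$ by its piecewise linear interpolant $\gamma_i$, and solves

$$\text{global min } f(x)\quad \text{s.t. } \gamma_i(x)\le0,\ \ i=1,\dots,m,\quad x\in M_0. \tag{2}$$

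The position of this grid relative to the solution of (1) is an accident. What does (2) look like for a typical position? Where are its minimizers, which of their coordinates lie on the grid, and how many local minimizers has the interpolation created?

We answer these questions for a uniformly shifted grid. Theorems 1 and 2 concern an interpolated objective and hold at every mesh size. Theorem 1 compares interpolation with a random translation, which for quadratic terms is a uniform perturbation of the linear cost. The comparison is an inequality for arbitrary compact feasible sets, and an identity for convex problems. Theorem 2 finds the law of the set of on-grid variables for convex problems with strictly convex quadratic terms. For example, in a network flow problem with unit quadratic costs and no capacities, the arcs with off-grid flow form a uniform spanning tree, independent of the error in the flow.

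Theorems 3 and 4 concern (2) itself, with constraints of any curvature, when (1) is nondegenerate and the mesh tends to zero. Theorem 3 lists all local minimizers of (2). Theorem 4 bounds the leading term of the expected error in the optimal value when the global minimizer is unique, and evaluates it for a linear objective with convex constraints.

The error analyses of piecewise linear approximation known to us are worst-case bounds; see Geoffrion [9], Thakur [19], Güder and Morris [10], and, for recent mixed-integer formulations, [3]. For separable convex objectives under linear constraints with an integer matrix, Hochbaum and Shanthikumar [11] bound the error in each coordinate, in mesh units, by $n$ times the largest subdeterminant. For strictly convex quadratic costs, equality constraints and meshes that equalize the interpolation errors, our law gives an expected maximum error of at most $\sqrt{\log(2n)/6}$ mesh units for every matrix. Miller's method [15] computes local minimizers of interpolated problems, but we know of no count of them.

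Several ingredients have predecessors. The unconstrained one-variable quadratic case of our identity is the uniformity of the error in dithered quantization [17]. For a quadratic cost under linear equations, the proof of Theorem 2 produces a tiling of a torus by parallelepipeds. This tiling is due to McDonough [14]; see [2] for a related decomposition for graphs and [6] for a signed version. Gautier, Bardenet and Valko [8] sample projection determinantal processes by a Markov chain that solves linear programs at each step. Counting minimizers by integrating a Jacobian is the Kac–Rice method, used for instance in [5]. To our knowledge, the comparison theorem, the law for general convex problems and the description of (2) are new.

**Shifted grids**

**Definition 1:** Given mesh sizes $h_k>0$ and a shift $s$, the *nodes* on axis $k$ are the points of $s_k+h_k\mathbb Z$. The intervals between consecutive nodes are *cells*. We put
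$$V(x)=\{k: x_k\text{ is a node}\},\qquad Q=\prod_k[-h_k/2,h_k/2].$$
The shift is *random* if the $s_k$ are independent and uniform modulo $h_k$.

Functions are interpolated on the whole axis, and bounds on the variables are kept as constraints. In [1], $s$ is the lower corner of $M_0$ and $h_k$ divides the length of its $k$th side.

Consider one axis, with mesh $h$. For a continuous $\theta:\mathbb R\to\mathbb R$, let $\hat\theta$ be the interpolant at the nodes, and let
$$\bar\theta(t)=\frac1h\int_{-h/2}^{h/2}\theta(t+r)\,dr .$$
If the shift is random and $u$ is uniform on $[-h/2,h/2]$, then for each fixed $t$,

$$\hat\theta'(t)\text{ has the law of }\bar\theta'(t-u),\qquad \mathbb E\,\hat\theta(t)=\mathbb E\,\bar\theta(t-u). \tag{3}$$

Indeed, $\hat\theta'(t)=\bar\theta'(c)$, where $c$ is the midpoint of the cell containing $t$, and $t-c$ is uniform on $[-h/2,h/2]$. Both expectations in (3) equal $\int_{-1}^1(1-|r|)\theta(t+hr)\,dr$.

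Let $\psi_k$ be the interpolant of $t^2/2$ on axis $k$. With $\{t\}$ denoting the fractional part,

$$\psi_k(t)=\tfrac12t^2+h_k^2\,\beta\Big(\frac{t-s_k}{h_k}\Big),\qquad \beta(t)=\tfrac12\{t\}(1-\{t\}). \tag{4}$$

At a node, $\partial\psi_k(t)=[t-h_k/2,\,t+h_k/2]$. Inside a cell, $\psi_k'(t)$ is the midpoint of that cell. Thus the graph $\{(t,\eta):\eta\in\partial\psi_k(t)\}$ is a staircase on which $|t-\eta|\le h_k/2$, with equality exactly at the corners. The constraints of (2) are $\gamma_i(x)=\sum_k(p_{ik}\psi_k(x_k)+q_{ik}x_k+r_{ik})$.

**Interpolation compared with random translation**

Let $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and not identically $+\infty$. It contains everything that is not interpolated, including the constraints. We compare the problems

$$v(s)=\min_x\ \varphi(x)+\sum_k\hat\theta_k(x_k), \tag{5}$$

$$\bar v(u)=\min_x\ \varphi(x)+\sum_k\bar\theta_k(x_k-u_k),\qquad u\in Q. \tag{6}$$

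Problem (5) includes the all-quadratic problem of [1] with its objective interpolated, and every Lagrangian relaxation of (2). If $\theta_k$ is quadratic with second derivative $d_k$, then (6) is the original problem with $-\sum_kd_ku_kx_k$ added to the cost, up to a term independent of $x$.

**Lemma 1:** Let $w:[a,b]\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and not identically $+\infty$, and let $\theta:\mathbb R\to\mathbb R$ be convex or concave. For a random shift and $u$ uniform on $[-h/2,h/2]$,
$$\mathbb E\min_t\,[w(t)+\hat\theta(t)]\ \ge\ \mathbb E\min_t\,[w(t)+\bar\theta(t-u)].$$
Equality holds if $w$ and $\theta$ are convex.

**Proof:** We use the Hardy–Littlewood rearrangement argument. Let $T$ be the smallest minimizer of $w+\hat\theta$. It is lower semicontinuous in the shift, hence measurable. Let $T'$ be a monotone function of $u$ with the law of $T$, nondecreasing if $\theta$ is convex and nonincreasing otherwise.

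For each $r$, the events $\{T>r\}$ and $\{T'>r\}$ have the same probability. Among events of that probability, the second is one on which $\bar\theta'(r-u)$ takes its smallest values. Hence (3) gives
$$\mathbb E\big[\hat\theta'(r)\,1_{T>r}\big]\ge\mathbb E\big[\bar\theta'(r-u)\,1_{T'>r}\big].$$
Integrating over $a\le r\le b$ and adding $\mathbb E\hat\theta(a)=\mathbb E\bar\theta(a-u)$, we obtain $\mathbb E\hat\theta(T)\ge\mathbb E\bar\theta(T'-u)$. The variable $w(T)$ is bounded and has the law of $w(T')$. The inequality follows.

Now let $w$ and $\theta$ be convex. All the functions $\hat\theta$ and $\bar\theta(\cdot-u)$ have a common Lipschitz constant $c$ on $[a,b]$. Replacing $w(t)$ by $\min_{t'}[w(t')+c|t-t'|]$ changes neither minimum, so we may assume that $w$ is also Lipschitz. A convex Lipschitz function $G$ on $[a,b]$ satisfies
$$\min G=G(a)+\int_a^b\min\{G'(r),0\}\,dr .$$
By (3), the right side has the same expectation for $G=w+\hat\theta$ and for $G=w+\bar\theta(\cdot-u)$. ∎

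**Theorem 1:** Let $\varphi$ have bounded domain, and let each $\theta_k:\mathbb R\to\mathbb R$ be convex or concave. Let $s$ be random and $u$ uniform on $Q$. For all mesh sizes:

(i) $\mathbb E\,v(s)\ge\mathbb E\,\bar v(u)$.

(ii) If $\varphi$ and all $\theta_k$ are convex, then $\mathbb E\,v(s)=\mathbb E\,\bar v(u)$.

(iii) If $\varphi$ is convex and all $\theta_k$ are strictly convex, then (5) almost surely has a unique minimizer, and it has the same law as the minimizer of (6).

**Proof:** Take $s$ and $u$ independent, and replace $\hat\theta_k(x_k)$ by $\bar\theta_k(x_k-u_k)$ one index at a time. At step $k$, condition on all $s_j,u_j$ with $j\ne k$. Let $w(t)$ be the minimum, subject to $x_k=t$, of the sum of $\varphi$ and the other $n-1$ terms. This function is lower semicontinuous by compactness, and it is convex in case (ii). Lemma 1 gives (i) and (ii).

For (iii), the $\bar\theta_k$ are strictly convex, so (6) has a unique minimizer $X(u)$. Let $S(s)$ be the solution set of (5). Let $\chi:\mathbb R^n\to\mathbb R$ be convex, and let $v_t$ be the value of (5) with $\varphi+t\chi$ in place of $\varphi$, where $t>0$. If $x^t$ is a corresponding minimizer, then
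$$\chi(x^t)\le \frac{v_t-v}{t}\le\min_{S(s)}\chi .$$
As $t\downarrow0$, all accumulation points of $x^t$ lie in $S(s)$. So the quotient converges boundedly to $\min_{S(s)}\chi$. The same reasoning applies to (6), and (ii) yields
$$\mathbb E\min_{S(s)}\chi=\mathbb E\,\chi(X(u)).$$
Taking $\chi=x_k$ and $\chi=-x_k$ shows that $\min_{S(s)}x_k$ and $\max_{S(s)}x_k$ have the same mean. Hence $S(s)$ is almost surely a single point. Taking $\chi=\exp(c^Tx)$ shows that this point and $X(u)$ have the same moment generating function. ∎

**Convex problems: the variables on the grid**

We use the following fact [12], [13]. Let $K$ be a symmetric $n\times n$ matrix with eigenvalues in $[0,1]$. There is a unique law on subsets of $\{1,\dots,n\}$, called *determinantal with kernel $K$*, under which each set $W$ is contained in the random set with probability $\det K_{WW}$. It gives the set $V$ probability

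$$|\det(K-R_V)|, \tag{7}$$

where $R_V$ is diagonal, with entry $0$ for $k\in V$ and $1$ for $k\notin V$. These determinants are unchanged by diagonal similarity, so we also allow kernels that are diagonally similar to such a matrix.

In this section $\varphi$ is convex, with possibly unbounded domain, and $\theta_k(t)=d_kt^2/2$ with $d_k>0$. Linear terms are included in $\varphi$. Put $\Lambda=\operatorname{diag}(d_k)$, and let $X(u)$ be the minimizer of (6).

In the coordinates $\Lambda^{1/2}x$, the map $X$ is a proximal map. It is therefore nonexpansive and is the gradient of a convex function [16]. Consequently the sensitivity matrix $K(u)=\partial X/\partial u$ exists almost everywhere, and $\Lambda^{1/2}K(u)\Lambda^{-1/2}$ is symmetric with eigenvalues in $[0,1]$.

**Theorem 2:** Let $\varphi$ be convex, let $\theta_k(t)=d_kt^2/2$ with $d_k>0$, and let $s$ be random. Almost surely (5) has a unique minimizer $x$, and there is a unique $u$ with
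$$x=X(u),\qquad x_k-u_k\in\partial\psi_k(x_k)\quad(k=1,\dots,n).$$
This $u$ is uniform on $Q$. Conditionally on $u$, the set $V(x)$ is determinantal with kernel $K(u)$.

**Proof:** Call $(x,\eta)$ an *optimal pair* if $\eta_k\in\partial\psi_k(x_k)$ for all $k$ and $-\Lambda\eta\in\partial\varphi(x)$. With $u=x-\eta$, the last condition says that $x=X(u)$. Thus $u$ determines the pair.

For an optimal pair, $x$ minimizes both $\varphi(y)+\eta^T\Lambda y$ and $\sum_kd_k\psi_k(y_k)-\eta^T\Lambda y$. Hence $x$ solves (5). Every other solution $x'$ must also minimize both functions, so $(x',\eta)$ is an optimal pair. Since the solution set and the subdifferentials are convex, the optimal pairs form a convex set.

Call an optimal pair *good* if $u\in\operatorname{int}Q$, that is, if no $(x_k,\eta_k)$ is a corner of its staircase. Good pairs with $V(x)=V$ correspond exactly to the solutions $u\in\operatorname{int}Q$ of $\Phi_V(u)=s$, where, modulo $h_k$,
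$$\Phi_V(u)_k=\begin{cases}X_k(u),&k\in V,\\ X_k(u)-u_k+h_k/2,&k\notin V.\end{cases}$$
The first line says that $x_k$ is a node, and the second that $\eta_k$ is the midpoint of a cell.

The map $\Phi_V$ is Lipschitz, with Jacobian matrix $K(u)-R_V$. The torus of shifts has the same volume as $Q$. For every Borel set $B\subset\operatorname{int}Q$, the area formula [7] therefore gives

$$\mathbb E\,\#\{u\in B:\Phi_V(u)=s\}=\frac1{\operatorname{vol}Q}\int_B|\det(K(u)-R_V)|\,du. \tag{8}$$

Take $B=\operatorname{int}Q$ and sum over $V$. By (7), the number $N(s)$ of good pairs has mean $1$.

Suppose that a good pair and a different optimal pair both exist. All points of the segment between them that are close to the first are then good pairs, so $N(s)=\infty$. This has probability zero. Thus $N(s)\le1$ almost surely, and since its mean is $1$, it equals $1$ almost surely. The optimal pair, and with it the minimizer, is then almost surely unique. The left side of (8) is now $\mathbb P(u\in B,\ V(x)=V)$, and (7) completes the proof. ∎

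We write $Z_V$ for the submatrix of $Z$ formed by the rows in $V$.

**Corollary 1:** Let $x^*$ minimize $\sum_k(d_kx_k^2/2+c_kx_k)$ subject to $Ax=b$, where all $d_k>0$. Let the $\ell$ columns of $Z$ be a basis of $\ker A$, and put $K=Z(Z^T\Lambda Z)^{-1}Z^T\Lambda$. Let $x$ minimize the interpolated objective subject to $Ax=b$, for a random shift.

(i) The error $x-x^*$ has the law of $Ku$, with $u$ uniform on $Q$, and is independent of $V(x)$. Almost surely $|V(x)|=\ell$, and for $|V|=\ell$,
$$\mathbb P(V(x)=V)=\frac{(\det Z_V)^2\prod_{k\in V}d_k}{\det Z^T\Lambda Z}.$$

(ii) If $d_kh_k^2$ is the same for all $k$, then
$$\mathbb E\max_k\frac{|x_k-x_k^*|}{h_k}\le\sqrt{\frac{\log 2n}{6}}.$$

**Proof:** Here $X(u)=x^*+Ku$, so the kernel in Theorem 2 is constant. Its rank and its trace both equal $\ell$, which forces $|V(x)|=\ell$. The stated probability is $\det K_{VV}$.

In case (ii), the vector of scaled errors is $Pz$, where $P=\Lambda^{1/2}K\Lambda^{-1/2}$ is an orthogonal projection and $z$ is uniform on $[-\frac12,\frac12]^n$. We have $\mathbb Ee^{tz_j}\le e^{t^2/24}$, and the rows of $P$ have norm at most $1$. Jensen's inequality gives $t\,\mathbb E\|Pz\|_\infty\le\log 2n+t^2/24$ for all $t>0$. Optimizing $t$ proves the bound. ∎

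**Remark:** No bound like (ii) holds for all shifts. If $P$ projects onto the line spanned by $(\sqrt{n-1},1,\dots,1)$, the scaled error in $x_1$ has essential supremum $(1+\sqrt{n-1})/4$.

**Remark:** Let $A$ be the incidence matrix of a connected graph, and take the fundamental cycles of a spanning tree as the columns of $Z$. Then $\det Z_V=\pm1$ if $V$ is the complement of a spanning tree, and $\det Z_V=0$ otherwise. For $d_k=1$ this gives the uniform spanning tree of the introduction.

More generally, every symmetric $K$ with eigenvalues in $[0,1]$ occurs in Theorem 2. Take $d_k=1$ and $\varphi(x)=\frac12(x^TK^\dagger x-\|x\|^2)$ on the range of $K$, with $\varphi=+\infty$ elsewhere; here $K^\dagger$ is the pseudoinverse. Then $X(u)=Ku$. So one convex program yields an exact determinantal sample, and a linear program suffices when $K$ is a projection.

**Concave objective and interpolated constraints**

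We return to (1) and (2). From now on $f$ is concave and twice continuously differentiable near $M_0$, and the $p_{ik}$ have arbitrary signs. We take all $h_k=h$. Meshes with fixed ratios reduce to this case by scaling the variables.

Put $L(x,\lambda)=f(x)+\sum_i\lambda_ig_i(x)$ and $d_k(\lambda)=\sum_i\lambda_ip_{ik}$. At a Karush–Kuhn–Tucker (KKT) point $x^*$ of (1), with multiplier $\lambda^*$, we use the following notation:

- $I$ is the set of active $g_i$, and $J$ is the set of variables that are not at a bound;
- $A=(\partial_kg_i(x^*))_{i\in I,k\in J}$, and the $\ell$ columns of $Z$ are a basis of $\ker A$;
- $d_k=d_k(\lambda^*)$, $\Lambda=\operatorname{diag}(d_k)_{k\in J}$ and $\Lambda_+=\operatorname{diag}(d_k^+)_{k\in J}$, where $d_k^+=\max\{d_k,0\}$;
- $F=\nabla^2f(x^*)_{JJ}$ and $H=F+\Lambda$.

Empty determinants equal $1$.

**Definition 2:** Problem (1) is *regular* if it is feasible and the following conditions hold, with the bounds counted as constraints. At every feasible point the gradients of the active constraints are linearly independent. At every KKT point all active constraints have positive multipliers and $Z^THZ$ is nonsingular.

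These are the usual generic conditions; compare [18]. They make the KKT points isolated and their set compact, so there are finitely many. At each of them $\ell=|J|-|I|$.

Fix a KKT point of a regular problem. Put $U=[-\frac12,\frac12]^J$ and, for $V\subset J$ and $u\in U$,

$$K=Z(Z^THZ)^{-1}Z^T\Lambda,\qquad \Psi_V(u)=(K-R_V)u+\tfrac12R_V\mathbf 1\pmod{\mathbb Z^J}. \tag{9}$$

The vector $\xi=Ku$ is the first component of the unique solution $(\xi,\mu)$ of

$$H\xi+A^T\mu=\Lambda u,\qquad A\xi=0. \tag{10}$$

Call $V$ *admissible* if $|V|=\ell$, $\det Z_V\ne0$ and $d_k>0$ for all $k\in V$. For $\sigma\in(\mathbb R/\mathbb Z)^J$, define
$$P(\sigma)=\{(u,V): V\text{ admissible},\ u\in\operatorname{int}U,\ \Psi_V(u)=\sigma\}.$$
This set will label the local minimizers near $x^*$. The exceptional shifts form the set $\Sigma$, defined as the union of all sets $\Psi_V(\partial U)$ and of those sets $\Psi_V(U)$ for which $K-R_V$ is singular. It is closed and has measure zero.

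**Lemma 2:** (i) If $K-R_V$ is nonsingular, then the rows of $Z_V$ are independent, $d_k\ne0$ for $k\in V$, and no nonzero $\xi\in\ker A$ satisfies both $\xi_V=0$ and $F\xi=0$.

(ii) If $|V|=\ell$, then
$$|\det(K-R_V)|=\frac{(\det Z_V)^2\prod_{k\in V}|d_k|}{|\det Z^THZ|}.$$

**Proof:** (i) The rows of $K-R_V$ indexed by $V$ form the matrix $Z_V(Z^THZ)^{-1}Z^T\Lambda$. A column indexed by $k\in V$ vanishes if $d_k=0$. A vector $\xi$ as described satisfies $\Lambda\xi=H\xi$, hence $K\xi=\xi=R_V\xi$.

(ii) We have $\det(K-R_V)=\sum_{W\supset V}(-1)^{|J\setminus W|}\det K_{WW}$. Since $K$ has rank at most $\ell$, only $W=V$ contributes. ∎

**Definition 3:** Let $h\to0$ along a sequence, with arbitrary shifts. A sequence $(x^h,\lambda^h,u^h)$ is *stationary at $x^*$* if $x^h\to x^*$, $\lambda^h\to\lambda^*$, $u^h\in U$, and eventually

$$x_k^h=x_k^*\ \ (k\notin J),\qquad \gamma_i(x^h)=0\ \ (i\in I),\qquad \lambda_i^h=0\ \ (i\notin I), \tag{11}$$

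$$x_k^h-hu_k^h\in\partial\psi_k(x_k^h),\qquad \partial_kL(x^h,\lambda^h)=h\,d_k(\lambda^h)\,u_k^h\qquad(k\in J). \tag{12}$$

**Lemma 3:** Let (1) be regular, and let local minimizers $x^h$ of (2) converge to a point $x^*$ as $h\to0$. Then $x^*$ is a KKT point, the $x^h$ belong to a stationary sequence at $x^*$, and

$$x_J^h=x_J^*+hKu^h+o(h). \tag{13}$$

**Proof:** By (4), $\gamma_i-g_i=O(h^2)$ uniformly, so $x^*$ is feasible. Clarke's multiplier rule [4, Theorem 6.1.1] provides $\lambda_0,\dots,\lambda_m\ge0$ with sum $1$ such that $\lambda_i\gamma_i(x^h)=0$ for $i\ge1$ and
$$0\in\lambda_0\nabla f(x^h)+\partial\Big(\sum_{i\ge1}\lambda_i\gamma_i\Big)(x^h)+N_{M_0}(x^h).$$
Here $\partial$ is the generalized gradient and $N_{M_0}$ is the normal cone. By separability, the $k$th component of an element of this generalized gradient has the form
$$\sum_{i\ge1}\lambda_i\partial_kg_i(x^h)-h\,d_k(\lambda)u_k,\qquad x_k^h-hu_k\in\partial\psi_k(x_k^h).$$
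In particular $|u_k|\le\frac12$.

Every accumulation point of the multipliers thus satisfies the Fritz John conditions for (1) at $x^*$. By linear independence it has $\lambda_0>0$. So $x^*$ is a KKT point, and after division by $\lambda_0$ the multipliers converge to the unique $\lambda^*$. Positivity of the multipliers of the active constraints and bounds gives (11), and (12) follows.

We now have $\nabla_JL(x^h,\lambda^h)=h\Lambda u^h+o(h)$ and $g_I(x^h)=O(h^2)$. The derivative of $(x_J,\lambda_I)\mapsto(\nabla_JL,g_I)$ at the KKT point is the nonsingular matrix of (10). The inverse function theorem gives (13). ∎

**Lemma 4:** Consider a stationary sequence in which $u^h$ converges to an interior point of $U$ and $V(x^h)\cap J=V$ is fixed. Assume $|V|=\ell$, $\det Z_V\ne0$ and $d_k\ne0$ for $k\in V$. Then, for small $h$, the point $x^h$ is a strict local minimizer of (2) if $V$ is admissible, and is not a local minimizer otherwise.

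**Proof:** Put $B=J\setminus V$. The square matrix $A_B$ formed by the columns in $B$ is nonsingular, because no nonzero vector of $\ker A$ vanishes on $V$.

Fix a small $h$ and write $y=x^h+e$. Near $x^h$, the separable map $\gamma_I$ is affine in $y_B$, with a matrix close to $A_B$. Hence the numbers $\gamma_i(y)$ for $i\in I$, together with $e_k$ for $k\notin B$, are bi-Lipschitz local coordinates. All constraints inactive at $x^*$ are inactive at $x^h$.

Expand $f+\sum_i\lambda_i^h\gamma_i$ at $x^h$ and use (12). For feasible $y$ near $x^h$ this gives
$$f(y)-f(x^h)=\sum_{i\in I}\lambda_i^h|\gamma_i(y)|+\sum_{k\notin J}c_k|e_k|+h\sum_{k\in V}d_k(\lambda^h)\Big(\tfrac12|e_k|+u_k^he_k\Big)+O(\|e\|^2).$$
The $c_k$ are close to the multipliers of the active bounds, so they are positive. Also $|u_k^h|<\frac12$.

If $V$ is admissible, the three sums together are at least a positive multiple of $\|e\|$, so $x^h$ is a strict local minimizer. If $d_k<0$ for some $k\in V$, changing only the local coordinate $e_k$ preserves feasibility and decreases $f$. ∎

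**Theorem 3:** Let (1) be regular.

(i) There is a constant $C$ such that, for all small $h$ and all shifts, every local minimizer of (2) lies within $Ch$ of a KKT point of (1), and at most $C$ local minimizers are strict. We say that a local minimizer is *attached* to that KKT point.

(ii) Let $x^*$ be a KKT point. Let $h\to0$ along a sequence, with $(s_J-x_J^*)/h\to\sigma\notin\Sigma$ modulo $\mathbb Z^J$. Eventually the local minimizers attached to $x^*$ are all strict and are in one-to-one correspondence with $P(\sigma)$. The minimizer corresponding to $(u,V)$ satisfies
$$x_J=x_J^*+hKu+o(h),\qquad x_k=x_k^*\ \ (k\notin J),\qquad V(x)\cap J=V.$$

(iii) Let the shift be random. For $V\subset J$ with $|V|=\ell$ and every continuous $\chi$,

$$\lim_{h\to0}\mathbb E\sum_x\chi\Big(\frac{x_J-x_J^*}{h}\Big)=\frac{(\det Z_V)^2\prod_{k\in V}d_k^+}{|\det Z^THZ|}\int_U\chi(Ku)\,du, \tag{14}$$

where the sum runs over the strict local minimizers attached to $x^*$ with $V(x)\cap J=V$. The expected total number of strict local minimizers of (2) tends to the sum, over all KKT points, of

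$$\nu(x^*)=\frac{\det Z^T\Lambda_+Z}{|\det Z^THZ|}. \tag{15}$$

**Proof:** (i) If the distance bound failed for every $C$, compactness would produce a convergent sequence of local minimizers contradicting (13). Within a product of cells, the feasible set of (2) is a polytope defined by at most $m+2n$ inequalities. A strict local minimizer of a concave function must be a vertex of such a polytope. Only boundedly many products of cells come within $Ch$ of a KKT point. Enlarging $C$ proves (i).

(ii) We first show that every local minimizer has a label. Take local minimizers attached to $x^*$ along any subsequence, and apply Lemma 3. After passing to a further subsequence, $V=V(x^h)\cap J$ is fixed and $u^h\to u$.

For $k\in V$ the number $x_k^h$ is a node. For $k\in J\setminus V$ the number $x_k^h-hu_k^h$ is the midpoint of a cell. By (13), these statements give $\Psi_V(u)=\sigma$ in the limit. Since $\sigma\notin\Sigma$, the point $u$ is interior to $U$ and $K-R_V$ is nonsingular. Lemma 2(i) gives $|V|\le\ell$.

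Suppose $|V|<\ell$. Near $x^h$, the equations $\gamma_I=0$ are affine in the variables of $J\setminus V$, and there are more than $|I|$ of these variables. So a feasible segment passes through $x^h$ in a unit direction $\xi^h$ supported on $J\setminus V$. Local minimality gives $(\xi^h)^T\nabla^2f(x^h)\xi^h\ge0$. An accumulation point $\xi$ satisfies $A\xi=0$, $\xi_V=0$ and $\xi^TF\xi\ge0$. Since $F$ is negative semidefinite, $F\xi=0$, contrary to Lemma 2(i).

Hence $|V|=\ell$. Lemmas 2(i) and 4 show that $V$ is admissible, so $(u,V)\in P(\sigma)$.

Conversely, let $(u,V)\in P(\sigma)$ and $B=J\setminus V$. Put $\tilde x=x^*+hKu$, extending vectors on $J$ by zeros. For $k\in V$, the number $\tilde x_k$ is within $o(h)$ of a node. For $k\in B$, it lies inside a cell with midpoint $\tilde x_k-hu_k+o(h)$. Since $AK=0$, we have $\gamma_I(\tilde x)=O(h^2)$.

Set $x_k^h$ equal to these nodes for $k\in V$, and to $x_k^*$ for $k\notin J$. Solve $\gamma_I(x^h)=0$ for $x_B^h$, using the affine pieces on the chosen cells. The matrix of this system tends to the nonsingular matrix $A_B$. So there is exactly one solution, it satisfies $x^h=\tilde x+o(h)$, and $x^h_B$ lies inside the chosen cells.

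For $k\in B$, define $u_k^h$ by the first condition in (12). Then $u_B^h\to u_B$. The second condition in (12), for $k\in B$, is a linear system for $\lambda_I^h$ whose matrix tends to $A_B^T$. Its solution tends to $\lambda_I^*$; set the other multipliers to zero. Let $\mu$ be as in (10), and let $A(x)$ be the Jacobian of $g_I$ with respect to $x_J$. Taylor expansion gives
$$\nabla_JL(x^h,\lambda^h)=h\Lambda u+A(x^h)^T(\lambda_I^h-\lambda_I^*-h\mu)+o(h).$$
The rows in $B$ show that $\lambda_I^h-\lambda_I^*-h\mu=o(h)$. For $k\in V$, define $u_k^h$ by the second condition in (12). The rows in $V$ then show that $u_k^h\to u_k$, so the first condition eventually holds as well.

We have built a stationary sequence, and by Lemma 4 its points are eventually strict local minimizers. Different labels give different points: either the sets $V$ differ, or the vectors $(K-R_V)u$ differ, and then so do the chosen nodes or cells.

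Finally, any sequence of local minimizers with limiting label $(u,V)$ eventually uses the same nodes and cells as the constructed one, by (13). By (11) it then coincides with it. Together with the first part of the argument, this excludes further local minimizers along any subsequence.

(iii) Write $s=x^*+h\sigma$, with $\sigma$ uniform on $(\mathbb R/\mathbb Z)^n$. By (i), (ii) and bounded convergence, the limit in (14) is the mean of $\sum\chi(Ku)$ over all $u$ with $(u,V)\in P(\sigma_J)$. This is zero if $V$ is not admissible. Otherwise a change of variables gives $|\det(K-R_V)|\int_U\chi(Ku)\,du$, and Lemma 2(ii) proves (14). Sets $V$ of other sizes contribute nothing in the limit, by (ii). Taking $\chi=1$ and summing by the Cauchy–Binet formula gives (15). ∎

**Remark:** The number $\nu$ is unchanged by scaling the variables, so it does not depend on the mesh ratios. We have
$$Z^T\Lambda_+Z=Z^THZ+Z^T(\Lambda_+-\Lambda-F)Z,$$
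and the last term is positive semidefinite. At a local minimizer of (1), $Z^THZ$ is positive definite, so $\nu\ge1$. Equality holds exactly when $FZ=0$ and $(\Lambda_+-\Lambda)Z=0$. Thus any concave curvature of $f$, or of a separable term of $\sum_i\lambda_i^*g_i$, along the tangent space creates extra local minimizers. Moreover, $\nu>0$ at every KKT point where $Z^T\Lambda_+Z$ is positive definite, whether or not that point is a minimizer.

**Example:** Minimize $-x_n-\frac\alpha2\sum_{k<n}x_k^2$ subject to $\frac12(\|x\|^2-1)\le0$ and $x\in[-2,2]^n$. For $0\le\alpha<1$ the problem is regular, and its only KKT point is $(0,\dots,0,1)$. There $\nu=(1-\alpha)^{1-n}$.

For $\alpha=\frac12$ we have $K=\operatorname{diag}(2,\dots,2,0)$, so $|P(\sigma)|=2^{n-1}$ for almost all $\sigma$. With probability tending to one, (2) then has exactly $2^{n-1}$ local minimizers. For $n=2$ and $\alpha=2$ the problem is again regular. The point $(0,1)$ is now not a local minimizer, yet it has $\nu=1$.

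The count also holds on average for the unshifted grids of [1].

**Corollary 2:** Let (1) be regular, with $M_0=[0,1]^n$. Suppose that at each KKT point the numbers $1$ and $x_k^*$ $(k\in J)$ are linearly independent over $\mathbb Q$. Let $a_N$ be the number of strict local minimizers of (2) for $s=0$ and $h=1/N$. Then
$$\frac{a_1+\dots+a_N}{N}\to\sum_{x^*}\nu(x^*).$$

**Proof:** Fix $x^*$. By Weyl's theorem, the points $\sigma_N=-Nx_J^*$ are equidistributed modulo $\mathbb Z^J$. The function $|P(\sigma)|$ is bounded and is locally constant outside $\Sigma$. So it is Riemann integrable, and its integral is $\nu(x^*)$.

Let $\varepsilon>0$. By Theorem 3(ii) and compactness, exactly $|P(\sigma_N)|$ strict local minimizers are attached to $x^*$ for all large $N$ with $\operatorname{dist}(\sigma_N,\Sigma)\ge\varepsilon$. The upper density of the remaining $N$ tends to zero with $\varepsilon$, because $\Sigma$ is closed and null. Theorem 3(i) bounds their contribution. ∎

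**The optimal value**

Combining the local analysis with Theorem 1 gives the size of the expected error in (2).

**Theorem 4:** Let (1) be regular, with a unique global minimizer $x^*$. Then (2) is feasible for all small $h$ and all shifts. Let $v_h$ be its optimal value for a random shift. The following limit exists and satisfies
$$\frac1{12}\sum_{k=1}^nd_k-\frac1{24}\operatorname{tr}(\Lambda K)\ \le\ \lim_{h\to0}\frac{\mathbb E\,v_h-f(x^*)}{h^2}\ \le\ \frac1{12}\sum_{k=1}^nd_k .$$
The left inequality is an equality if $FZ=0$ and $d_k\ge0$ for $k\in J$. This holds in particular when $f$ is linear and all $g_i$ are convex.

**Proof:** Write $s=x^*+h\sigma$. For $\xi\in\mathbb R^J$, extended by zeros, put
$$G_\sigma(\xi)=\tfrac12\xi^TH\xi+\sum_{k=1}^nd_k\,\beta(\xi_k-\sigma_k),\qquad \omega(\sigma)=\min_{\xi\in\ker A}G_\sigma(\xi).$$
The matrix $Z^THZ$ is positive definite and $\beta$ is bounded. So the minimum is attained in a ball independent of $\sigma$.

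If $x=x^*+h\xi$, with $\xi$ bounded and $\gamma_I(x)=0$, then (4) gives, uniformly in $\sigma$,

$$f(x)=f(x)+\sum_{i\in I}\lambda_i^*\gamma_i(x)=f(x^*)+h^2G_\sigma(\xi)+o(h^2). \tag{16}$$

Let $\xi$ attain $\omega(\sigma)$. Then $\gamma_I(x^*+h\xi)=O(h^2)$. Choose $B\subset J$ with $A_B$ nonsingular. Within distance $h$ of $x^*+h\xi$, and with the other coordinates fixed, the map $y_B\mapsto y_B-A_B^{-1}\gamma_I(y)$ has Lipschitz constant $O(h)$. By the contraction principle, there is a point within $O(h^2)$ of $x^*+h\xi$ at which $\gamma_I=0$. This point is feasible for small $h$. By (16),
$$v_h\le f(x^*)+h^2\omega(\sigma)+o(h^2).$$

It follows that global minimizers of (2) converge to $x^*$ along any sequence with $h\to0$, whatever the shifts. By Lemma 3 they satisfy $\gamma_I=0$ and have the form $x^*+h(Ku^h+o(1))$, with the coordinates outside $J$ unchanged and $Ku^h\in\ker A$. So (16) gives the reverse inequality. Thus $(v_h-f(x^*))/h^2\to\omega(\sigma)$ uniformly, and the limit in the theorem is $\mathbb E\,\omega(\sigma)$.

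The upper bound follows from $\omega(\sigma)\le G_\sigma(0)$ and $\int_0^1\beta=\frac1{12}$.

For the lower bound, each $k\notin J$ contributes $d_k/12$ to the mean. The remaining minimization is problem (5) with unit mesh, with $\theta_k(t)=d_kt^2/2$, and with $\varphi(\xi)=\frac12\xi^TF\xi$ on the intersection of $\ker A$ with a sufficiently large ball. The corresponding problem (6) has minimizer $Ku$ and value
$$-\tfrac12u^T\Lambda Ku+\sum_{k\in J}d_k\Big(\tfrac12u_k^2+\tfrac1{24}\Big).$$
Its mean is $\frac1{12}\sum_{k\in J}d_k-\frac1{24}\operatorname{tr}(\Lambda K)$. Theorem 1(i) gives the lower bound, and Theorem 1(ii) gives the case of equality. ∎

**Concluding remarks**

In a convex problem, interpolating a strictly convex separable quadratic cost on a randomly shifted grid has the same effect on the minimizer as a uniform perturbation of the linear cost. The sensitivity matrix of the perturbed problem determines the law of the on-grid variables. For regular problems of the form (1), the analogous matrix (9) describes all local minimizers of the approximation on fine grids, outside an exceptional set of shifts.

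Our results for interpolated constraints are asymptotic, with the problem fixed, and we have not estimated how small $h$ must be. In the nonconvex case the leading error constant is the mean of the explicit minimum $\omega(\sigma)$, which we have bounded but not evaluated in general. Degenerate KKT points are not covered.
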